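# Stochastic Bandits That Are Concave in a Few Coordinates at a Time

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

## 1.1 Overview of Known Results

A basic task in stochastic bandits is to find an $\varepsilon$-optimal arm with probability at least $1-\delta$. For $n$ unrelated arms, Median Elimination does this with $\mathcal O(n\varepsilon^{-2}\log(1/\delta))$ samples [1], which is optimal [2]. Szögi [3] showed that if the arms lie on a line and their expectations are concave, then $n$ can be replaced by $(\log n)^2$. For bounded concave functions on an interval, Carpentier, Rouyer, Tsybakov and Akhavan [4] obtained the optimal order $\varepsilon^{-2}$.

The motivating example in [3] is a company whose profit is a concave function of the price of its product. Suppose that the company sells $d$ products. The same reasoning applies to each price while the others are held fixed, so the profit is concave in each coordinate separately. This does not make it concave, as the function $x_1x_2$ shows. **How much does it help to know concavity only one coordinate at a time, or $k$ coordinates at a time?**

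The two neighbouring problems are well understood. For a bounded concave function on $[0,1]^d$, $\mathrm{poly}(d)/\varepsilon^2$ samples suffice up to logarithms [5, 6], and recent work concerns the degree of the polynomial [7]. For a Lipschitz function in fixed dimension, the order is $\varepsilon^{-(d+2)}$ [8].

The closest work I know between these cases is by Demaine and Langerman [9], who count the noiseless probes needed to optimize a two-dimensional array with unimodal rows and columns. Separately convex functions have also been studied in geometry and analysis [10, 11]. I know of no earlier sample complexity bounds for them.

## 1.2 Contributions of the Paper

Let the expectation function $f:[0,1]^d\to[0,1]$ be concave in every set of $k$ coordinates. I prove the following results.

- For $k=1$ the sample complexity is
$$\left(\Theta\!\left(\frac d\varepsilon\right)\right)^{d-1}\frac1{\varepsilon^2}\log\frac1\delta ,$$
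with absolute constants. Even a fixed accuracy therefore costs $d^{\,d}e^{\pm\mathcal O(d)}$ samples. The upper bound runs a one-dimensional algorithm on each line of a grid, and the lower bound shows that this is essentially optimal.
- For fixed $k<d$ the sample complexity is $\varepsilon^{-(d-k+2)}$ up to logarithms. Concavity on every axis-parallel hyperplane is thus not enough for the order $\varepsilon^{-2}$.
- For $k=o(d)$ the logarithm of the sample complexity is $(1+o(1))\,d\log(d/(k\varepsilon))$. The problem is subexponential in $d$ at every fixed accuracy if and only if $k=d-o(d)$.
- Consider the model of [3] with finitely many arms and no bound on the expectations. If $n$ is a power of two, a separately concave bandit on a grid of $n^d$ arms can contain $2n^{d-1}$ unrelated arms.

The main work is the lower bound, which hides narrow bumps, called needles, along concave ridges. Three of its ideas are borrowed:

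- Hiding a needle and changing the measure is standard [2, 8].
- Strong concavity across a subspace leaves room for non-concave behaviour along it. This is known from the trace problem for separately convex functions [11].
- Restricted isometries were used in [12] to separate positive semidefinite matrices from those whose small principal submatrices are positive semidefinite.

For $k=1$, the natural ridge $-|\sum_i x_i-d/2|$ must be scaled down by a factor of order $d$ to fit into a bounded range. It then holds only $(\Theta(1/\varepsilon))^{d-1}$ needles. The new ingredient is a bounded function with superexponentially many local ridges, each of constant slope.

# 2 Definitions

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm and $a_+=\max(a,0)$.

**Definition 1.** *A function on $[0,1]^d$ is $k$-wise concave if it is concave on every segment whose endpoints differ in at most $k$ coordinates. For $k=1$ it is called separately concave.*

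This property is local, and it is preserved by sums and minima. In Sections 3–5 we make two assumptions.

**Assumption 1.** *The set of arms is $[0,1]^d$, and arm $x$ has expectation $f(x)$ for an unknown $k$-wise concave function $f:[0,1]^d\to[0,1]$.*

**Assumption 2.** *Each pull gives a fresh reward, whose deviation from its expectation is $1$-subgaussian.*

**Definition 2.** *An arm $x$ is $\varepsilon$-optimal if $f(x)\ge\sup f-\varepsilon$. An algorithm is $(\varepsilon,\delta)$-PAC if on every instance it returns such an arm with probability at least $1-\delta$. Its sample complexity is the largest number of pulls it can make.*

Algorithms may be randomized. We write $T(d,k,\varepsilon,\delta)$ for the smallest sample complexity of an $(\varepsilon,\delta)$-PAC algorithm under Assumptions 1–2, and we put $T(d,k,\varepsilon)=T(d,k,\varepsilon,1/16)$. Throughout, $\varepsilon\le10^{-3}$ and $\delta\le1/16$.

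We use two known algorithms.

**Statement 1** ([1], stated for subgaussian arms in [3, Theorem 6]). *On any $n$ arms, Median Elimination is $(\varepsilon,\delta)$-PAC with sample complexity $\mathcal O(n\varepsilon^{-2}\log(1/\delta))$.*

**Statement 2** ([6]). *For concave $f:[0,1]^k\to[0,1]$ there is an $(\varepsilon,1/32)$-PAC algorithm with sample complexity $(k\log(1/\varepsilon))^{\mathcal O(1)}\varepsilon^{-2}$.*

In [6] this is stated as a regret bound $\mathrm{poly}(k,\log t)\sqrt t$ over $t$ rounds. Returning the average of the arms played gives the form above.

# 3 Infinitely Many Arms with a $k$-wise Concave Structure

## 3.1 Algorithm

We begin with a single line. Like the algorithms of [3], Algorithm 1 repeatedly shrinks an interval using equally spaced arms. Its order $\varepsilon^{-2}$ is due to [4]. We include a short proof because we also need the dependence on $\delta$.

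**Algorithm 1** (one dimension)

1. Set $I_0=[0,1]$ and $J=\lceil\log_2(4/\varepsilon)\rceil$.
2. For $j=1,\dots,J$, put $\eta_j=2^{-j}$ and $\delta_j=2^{j-J-1}\delta$, and do the following.
   - Divide $I_{j-1}$ into $13$ parts of equal length $h_j$. Sample each of the $14$ endpoints $\lceil8\eta_j^{-2}\log(28/\delta_j)\rceil$ times.
   - Keep the points whose sample mean is within $2\eta_j$ of the largest one.
   - Let $I_j$ be the convex hull of the kept points, extended by $h_j$ on both sides and intersected with $[0,1]$.
3. Return any point kept in round $J$.

**Algorithm 2** ($d$ dimensions)

1. Let $q$ be the smallest even integer with $q\ge6d/(k\varepsilon)$. A *slice* is obtained by fixing each of the last $d-k$ coordinates at a multiple of $1/q$.
2. On each slice, run an $(\varepsilon/3,\delta/2)$-PAC algorithm for concave functions.
3. Run Median Elimination with parameters $(\varepsilon/3,\delta/2)$ on the resulting arms, and return its output.

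## 3.2 Sample Complexity

**Theorem 1.** *With absolute constants,*
$$T(d,1,\varepsilon,\delta)=\mathcal O\!\left(\left(\frac{9d}{\varepsilon}\right)^{d-1}\frac1{\varepsilon^2}\log\frac1\delta\right),\qquad 
T(d,k,\varepsilon)\le\left(\frac{9d}{k\varepsilon}\right)^{d-k}\frac{(k\log(1/\varepsilon))^{\mathcal O(1)}}{\varepsilon^2}.$$

The proof rests on two lemmas.

**Lemma 1.** *For concave $f:[0,1]\to[0,1]$, Algorithm 1 is $(\varepsilon,\delta)$-PAC with sample complexity $\mathcal O(\varepsilon^{-2}\log(1/\delta))$.*

*Proof.* Let $G(t)$ be the interval of $t$-optimal arms and let $W(t)$ be its length. If $y$ is $s$-optimal and $0\le\mu\le1$, then $(1-\mu)y+\mu G(t)\subseteq G(\mu t+s)$. Letting $s\to0$ gives
$$W(\alpha t)\ge\alpha W(t)\qquad(0<\alpha\le1).\tag{1}$$

With probability at least $1-\sum_j\delta_j\ge1-\delta$, all sample means in every round $j$ are within $\eta_j/2$ of their expectations. On this event we show by induction that
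$$G(\eta_j)\subseteq I_j,\qquad |I_j|\le6W(\eta_j).$$
This holds for $j=0$ with $\eta_0=1$.

In round $j$, the induction hypothesis and (1) give $h_j\le\frac{12}{13}W(\eta_j)$. Hence $G(\eta_j)$ contains a sampled point, and each of its points is within $h_j$ of a sampled point in it. All sampled points in $G(\eta_j)$ are kept, so $G(\eta_j)\subseteq I_j$.

The largest sample mean is at least $\sup f-3\eta_j/2$, so every kept point is $4\eta_j$-optimal. Therefore $|I_j|\le W(4\eta_j)+2h_j\le6W(\eta_j)$, which completes the induction. The output is $\varepsilon$-optimal because $4\eta_J\le\varepsilon$.

The number of samples is of order $\sum_{j\le J}4^j(\log(1/\delta)+J-j+1)=\mathcal O(4^J\log(1/\delta))$. □

**Lemma 2.** *On some slice, the supremum of $f$ is at least $\sup f-\varepsilon/3$.*

*Proof.* Take any arm $y$, and obtain $y'$ by rounding at most $k$ coordinates towards $1/2$ to multiples of $1/q$. The point $z=y+\frac q2(y'-y)$ lies in the cube, and $y'=(1-2/q)y+(2/q)z$. By $k$-wise concavity and $0\le f\le1$, we have $f(y')\ge f(y)-2/q$.

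We reach a slice after $\lceil(d-k)/k\rceil\le d/k$ such steps, and the total loss is at most $2d/(kq)\le\varepsilon/3$. □

*Proof of Theorem 1.* With probability at least $1-\delta$, both the run on the slice from Lemma 2 and Median Elimination succeed. The output is then $\varepsilon$-optimal. There are $(q+1)^{d-k}\le(9d/(k\varepsilon))^{d-k}$ slices. The first bound follows from Lemma 1 and Statement 1, and the second from Statements 1 and 2. □

# 4 Lower Bound on the Sample Complexity

Call $v\in\mathbb R^d$ *admissible* if it has at most $k$ nonzero coordinates and $\|v\|=\sqrt k$. Then $\|v\|_1\le k$.

**Definition 3.** *For $0<\lambda\le1$, a matrix $A\in\mathbb R^{m\times d}$ is $\lambda$-good if $\lambda\le\|Av\|\le1$ for every admissible $v$.*

The ridges will run parallel to the kernel of $A$, so that every admissible direction crosses them.

**Theorem 2.** *Suppose that there is a $\lambda$-good matrix with $m<d$ rows. Put $p=d-m$ and let $\varepsilon\le\lambda^2/1000$. Then*
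$$T(d,k,\varepsilon,\delta)\ge\frac1{64}\left(\frac{\lambda^2p}{2\cdot10^6\,k\varepsilon}\right)^{p}\frac1{\varepsilon^2}\log\frac1\delta .$$

The first lemma reduces the theorem to a construction. The next three build many hills, cut a ridge into the top of each hill, and place needles along the ridges.

**Lemma 3.** *Let $N\ge2$, let $f_0,\dots,f_N$ be expectation functions, and let $S_1,\dots,S_N$ be disjoint sets of arms. Suppose that for each $j\ge1$:*

- *$f_j=f_0$ outside $S_j$, and $|f_j-f_0|\le4\varepsilon$;*
- *every $\varepsilon$-optimal arm of $f_j$ lies in $S_j$.*

*Then an algorithm that is $(\varepsilon,\delta)$-PAC on these functions with standard Gaussian noise has sample complexity $T\ge N\log(1/\delta)/(64\varepsilon^2)$.*

*Proof.* Let $\mathbb P_j$ be the law of the run on $f_j$. Under $\mathbb P_0$, at most one set $S_j$ contains the output with probability greater than $1/2$. At least $N/2$ sets remain, so one of them, say $S_j$, is pulled at most $2T/N$ times in expectation. The chain rule for relative entropy gives
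$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\frac{(4\varepsilon)^2}{2}\cdot\frac{2T}N .$$
The output misses $S_j$ with probability at least $1/2$ under $\mathbb P_0$ and at most $\delta$ under $\mathbb P_j$. By data processing,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$
Comparing the two inequalities proves the lemma. □

For functions of $x\in\mathbb R^d$, primes will denote derivatives along a line $x+tv$ with $v$ admissible. A continuous piecewise smooth function is concave on such a line if its second derivative is nonpositive on each piece and its first derivative has no upward jump.

For $x\in[-1,1]^d$ define
$$U(x)=\frac19\left(\frac{\|x\|^2}{2k}+\frac{(\|x\|_1-\sqrt{kd})_+}{k}+\|Ax\|\right),\qquad H(x)=e^{-U(x)}.$$
The function $H$ is our hill. The first term of $U$ supplies curvature, the second localizes the hill, and the third keeps its top close to $\ker A$.

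To cut off the tail of the hill, put $\tau=k/(18d)$ and
$$R(h)=\frac{(h-\tau)_+^2}{h}\qquad(h>0).$$
The function $R$ is nondecreasing and continuously differentiable, and $h-2\tau\le R(h)\le h$.

Let $Z\subset[1/4,3/4]^d$ be a maximal set whose points are at $\ell_1$-distance greater than $56\sqrt{kd}$ from each other. For $x\in[0,1]^d$ define
$$B(x)=\frac1{9d}\sum_{i=1}^dx_i(1-x_i),\qquad F(x)=B(x)+\sum_{z\in Z}R(H(x-z)).$$
Note that $0\le B\le1/36$.

**Lemma 4.** *The terms of the sum over $Z$ have disjoint closed supports, and $F$ is $k$-wise concave.*

*Proof.* If $H(x)\ge\tau$, then $U(x)\le\log(18d/k)\le3\sqrt{d/k}$. The second term of $U$ then forces $\|x\|_1\le28\sqrt{kd}$. This proves the first claim.

Each of the three terms in the bracket defining $U$ is convex and has derivative at most $1$ in absolute value. The first term has second derivative $1$. Hence $|U'|\le1/3$ and $U''\ge1/9$, so on each smooth piece
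$$H''=\big((U')^2-U''\big)H\le0,\qquad|H'|\le H/3 .$$
Since $U'$ can only jump upwards, $H'$ and $(R\circ H)'$ can only jump downwards.

The second derivative of $R$ at $h>\tau$ is $2\tau^2/h^3$. Where $H>\tau$ we therefore have
$$(R\circ H)''\le\frac{2\tau^2}{H^3}\cdot\frac{H^2}9\le\frac{2\tau}9,$$
and elsewhere $R\circ H=0$. Near any point at most one term of the sum is nonzero, and $B''=-2k/(9d)\le-2\tau/9$. So $F$ is concave along every admissible line. □

Put $w=144\varepsilon/\lambda^2$, so that $w\le1/6$. Let $\psi(s)=s^2/(2w)$ for $0\le s\le w$ and $\psi(s)=s-w/2$ for $s\ge w$. For $z\in Z$ define
$$g_z(x)=\frac34-\frac{\psi(\|A(x-z)\|)}{36},\qquad\Omega_z=\{x\in[0,1]^d:H(x-z)\ge1/2\}.$$
Each $g_z$ is concave, and the sets $\Omega_z$ are disjoint by Lemma 4. Let
$$f_0=\begin{cases}\min(F,g_z)&\text{on }\Omega_z,\ z\in Z,\\ F&\text{elsewhere.}\end{cases}$$

**Lemma 5.** *The function $f_0$ is $k$-wise concave, and $0\le f_0\le3/4$.*

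*Proof.* On $\Omega_z$ we have $\|A(x-z)\|\le9\log2<7$, so $20/36<g_z\le3/4$. At points with $H(x-z)=1/2$, and at points outside all the sets $\Omega_z$, we have $F\le1/36+1/2=19/36$. This gives the bounds on $f_0$.

It also shows that $f_0=F$ near every point with $H(x-z)=1/2$. Thus every point has a neighbourhood on which $f_0$ equals $F$, or one on which it equals $\min(F,g_z)$. Both functions are $k$-wise concave. □

Fix a $p$-dimensional subspace $E\subseteq\ker A$ and put $b=\frac14\sqrt{k/d}$. Let $Y\subset E\cap[-b,b]^d$ be a maximal set whose points are at $\ell_1$-distance greater than $2kw$ from each other. Define the norm
$$\rho(x)=\max\big(\|x\|_1/k,\ \|Ax\|\big).$$
For $z\in Z$ and $y\in Y$ the point $z+y$ lies in the cube. The needle centred there is
$$\varphi_{z,y}(x)=2\varepsilon\left(1-\frac{\rho(x-z-y)}w\right)_+^2,$$
and it vanishes outside $S_{z,y}=\{x\in[0,1]^d:\rho(x-z-y)\le w\}$.

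**Lemma 6.** *The sets $S_{z,y}$ are disjoint. Each function $f_0+\varphi_{z,y}$ satisfies Assumption 1, and all its $\varepsilon$-optimal arms lie in $S_{z,y}$.*

*Proof.* For $y\in Y$ we have $9U(y)\le db^2/(2k)=1/32$, since the other two terms of $U$ vanish. Each of the three terms is $1$-Lipschitz on $[-1,1]^d$ with respect to $\rho$. So for $x\in S_{z,y}$,
$$9U(x-z)\le1/32+3w\le1 .$$
It follows that $H(x-z)\ge8/9$ and $F(x)\ge8/9-2\tau\ge7/9>3/4$.

In particular $S_{z,y}\subseteq\Omega_z$, so needles on different hills are disjoint. Needles on the same hill are disjoint by the choice of $Y$.

On $S_{z,y}$ we also have $\|A(x-z)\|=\|A(x-z-y)\|\le w$. Hence on this set
$$f_0(x)=g_z(x)=\frac34-\frac{\|A(x-z)\|^2}{72w},\qquad f_0''=-\frac{\|Av\|^2}{36w}\le-\frac{\lambda^2}{36w}=-\frac{4\varepsilon}{w^2}.\tag{2}$$

Along an admissible line, $\rho(x-z-y)$ is convex with derivative at most $1$ in absolute value. The function $s\mapsto2\varepsilon(1-s/w)_+^2$ is nonincreasing and continuously differentiable, with second derivative at most $4\varepsilon/w^2$. Therefore $\varphi_{z,y}''\le4\varepsilon/w^2$, and $\varphi_{z,y}'$ has no upward jump.

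By (2), $f_0+\varphi_{z,y}$ is concave on the segment where the line meets $S_{z,y}$. Outside this segment it equals $f_0$. Where the line enters or leaves $S_{z,y}$, the needle has derivative zero. So $f_0+\varphi_{z,y}$ is concave along the whole line.

Finally, this function takes values in $[0,3/4+2\varepsilon]$. It equals $3/4+2\varepsilon$ at $z+y$, and it is at most $3/4$ outside $S_{z,y}$. □

*Proof of Theorem 2.* It remains to count the needles. In $\mathbb R^n$, an $\ell_1$-ball of radius $s$ has volume $(2s)^n/n!\le(2es/n)^n$. By maximality, the balls of radius $56\sqrt{kd}$ around $Z$ cover $[1/4,3/4]^d$. Thus
$$|Z|\ge\max\left\{1,\left(\frac{\sqrt{d/k}}{224e}\right)^d\right\}\ge\left(\frac{\sqrt{d/k}}{224e}\right)^p .$$
Likewise, the balls of radius $2kw$ around $Y$ cover $E\cap[-b,b]^d$. Comparing $p$-dimensional volumes by Statement 3 in the appendix gives
$$|Y|\ge\frac{(2b)^p}{(4ekw/p)^p}=\left(\frac{p\sqrt{k/d}}{8ekw}\right)^p .$$
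Since $224\cdot8\cdot144\,e^2<2\cdot10^6$, the number of needles satisfies
$$N=|Z||Y|\ge\left(\frac{\lambda^2p}{2\cdot10^6\,k\varepsilon}\right)^p .\tag{3}$$

If $N\ge2$, Lemmas 3, 5 and 6 give the theorem. If $N=1$, apply Lemma 3 instead to the two affine functions $1/2\pm2\varepsilon(2x_1-1)$, with their minimum as $f_0$ and the sets $\{x_1>1/2\}$ and $\{x_1<1/2\}$. □

**Remark 1.** *The factor (3) is needed even without noise. Suppose that each query reveals the value and all existing derivatives at a point. In a run on $f_0$ with $t$ queries, the queries and the output meet at most $t+1$ of the closed sets $S_{z,y}$. For a uniformly chosen needle, the success probability is therefore at most $(t+1)/N$.*

# 5 Matching Bounds

## 5.1 Separately Concave Case

**Theorem 3.** *There are absolute constants $c,C>0$ such that for all $d\ge2$, $\varepsilon\le10^{-3}$ and $\delta\le1/16$,*
$$\left(\frac{cd}\varepsilon\right)^{d-1}\frac1{\varepsilon^2}\log\frac1\delta\ \le\ T(d,1,\varepsilon,\delta)\ \le\ \left(\frac{Cd}\varepsilon\right)^{d-1}\frac1{\varepsilon^2}\log\frac1\delta .$$

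*Proof.* For $k=1$ the admissible vectors are the signed coordinate vectors, so the single row $(1,\dots,1)$ is $1$-good. Theorem 2 with $p=d-1\ge d/2$ gives the lower bound. Theorem 1 gives the upper bound. □

## 5.2 General Case

**Theorem 4.**

*(a) For fixed $k<d$ and $\varepsilon\to0$,*
$$\Omega\big(\varepsilon^{-(d-k+2)}\big)\le T(d,k,\varepsilon)\le\varepsilon^{-(d-k+2)}(\log(1/\varepsilon))^{\mathcal O(1)}.$$

*(b) There is an absolute $\varepsilon_0>0$ such that, as $d/k\to\infty$ and uniformly in $\varepsilon\le\varepsilon_0$,*
$$\log T(d,k,\varepsilon)=(1+o(1))\,d\log\frac d{k\varepsilon}.$$

*(c) For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, if $k\le(1-\gamma)d$ and $\varepsilon\le c_\gamma$, then*
$$T(d,k,\varepsilon)\ge\left(\frac{c_\gamma d}{k\varepsilon}\right)^{(1-\gamma)(d-k)}.$$

*(d) Let $k=k(d)$. Then $T(d,k,\varepsilon)=e^{o(d)}$ for every fixed $\varepsilon$ if and only if $k/d\to1$.*

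All four parts use the following standard estimate for Gaussian matrices.

**Lemma 7.** *Let $k\le m<d$, $r=m-k+1$ and $L=\log\big(3\binom dk\big)$. There is a $\lambda$-good matrix with $m$ rows and*
$$\lambda=\frac{r\,e^{-L/r}}{9(m+L)}.$$

*Proof.* For $k=1$, take a row of ones and $m-1$ rows of zeros.

For $k\ge2$, let $G$ be an $m\times d$ standard Gaussian matrix. Apply Statement 4 in the appendix to each set of $k$ columns, with $u=e^{-L/r}$ and $t=\sqrt{2L}$. With probability at least $1/3$, the singular values of all these submatrices lie between
$$\frac{re^{-L/r}}{e\sqrt m}\qquad\text{and}\qquad2\sqrt m+\sqrt{2L}\le3\sqrt{m+L}.$$
For such a $G$, the matrix $A=G/(3\sqrt{k(m+L)})$ is $\lambda$-good, because $3e<9$. □

*Proof of Theorem 4.* The upper bounds in (a) and (b) follow from Theorem 1. For the lower bounds we choose $m$ in Lemma 7 and apply Theorem 2.

(a) Take $m=k$. Then $p=d-k$, and $\lambda$ depends only on $d$ and $k$.

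(b) Take $m=2k+\lceil L\rceil$. Since $L\le\log3+k\log(ed/k)=o(d)$, we have $p=(1-o(1))d$. Moreover $r\ge L$ and $2r\ge m+L$, so $\lambda\ge1/(18e)$.

(c) Take $p=\lceil(1-\gamma)(d-k)\rceil$ and $m=d-p$. Then $r\ge\gamma(d-k)\ge\gamma^2d$ and $L\le2d$, so $\lambda\ge\gamma^2e^{-2/\gamma^2}/27$. Also $p\ge\gamma(1-\gamma)d$. For small enough $c_\gamma$, Theorem 2 applies and the base of its power is at least $c_\gamma d/(k\varepsilon)\ge1$.

(d) If $k/d\to1$, the bound of Theorem 1 is $e^{o(d)}$. Otherwise $k\le(1-\gamma)d$ for some $\gamma\in(0,1)$ and infinitely many $d$. For these $d$, part (c) with $\varepsilon=c_\gamma/2$ gives $T\ge2^{\gamma(1-\gamma)d}$. □

# 6 Finitely Many Arms with a Separately Concave Structure

The finite model of [3] places no bound on the expectations. Its extension to $d$ coordinates is as follows.

**Assumption 3.** *The set of arms is $\{0,\dots,n-1\}^d$, where $n\ge2$ is a power of two. On every axis-parallel line the expectations form a concave sequence.*

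Running the one-dimensional algorithm of [3, Section 8] on $n^{d-1}$ parallel lines, followed by Median Elimination, takes
$$\mathcal O\!\left(\frac{n^{d-1}}{\varepsilon^2}\left((\log n)^2+\log n\log\frac1\delta\right)\right)$$
samples. We show that only the factors of $\log n$ can be improved, in any dimension.

**Theorem 5.** *Under Assumptions 2 and 3, every $(\varepsilon,\delta)$-PAC algorithm has sample complexity at least*
$$\frac{n^{d-1}}{32\varepsilon^2}\log\frac1\delta .$$

Write $\oplus$ for bitwise exclusive or, and let
$$P=\{x:x_1\oplus\dots\oplus x_d\in\{0,1\}\}.$$
Every axis-parallel line meets $P$ in two adjacent arms, so $|P|=2n^{d-1}$. The next lemma orders the other arms so that they can be removed from the ends of their lines, in the spirit of the elimination procedure in [10].

**Lemma 8.** *One can fix negative expectations outside $P$ so that Assumption 3 holds for every choice of expectations in $[0,2\varepsilon]$ on $P$.*

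*Proof.* For $x\notin P$, let $j\ge1$ satisfy $2^j\le x_1\oplus\dots\oplus x_d<2^{j+1}$. Let $s_i$ be the distance of $x_i$ from the midpoint of the dyadic block of $2^{j+1}$ integers containing it. Set
$$\sigma(x)=dnj+\sum_{i=1}^d s_i,\qquad f(x)=-\varepsilon\,3^{\sigma(x)}.$$

Consider a line in direction $i$, and let $a$ be the exclusive or of the other coordinates. The arms of $P$ on this line are at $a$ and $a\oplus1$. For any other arm, $x_i$ and $a$ lie in opposite halves of one dyadic block of length $2^{j+1}$.

When $x_i$ moves one step away from $a$, the value of $j$ does not decrease. If $j$ is unchanged, then $s_i$ grows by $1$ and the other distances stay the same. If $j$ grows, then $\sigma$ grows by at least $dn/2\ge1$, because the sum of the distances always lies in $[0,dn/2]$. In both cases $\sigma$ grows by at least $1$.

We now check concavity at an interior arm $x$ of the line.

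- If $x\in P$, its neighbours have expectations at most $2\varepsilon$ and at most $-3\varepsilon$. Their sum is negative, and hence less than $2f(x)$.
- If $x\notin P$, its neighbours have expectations at most $2\varepsilon$ and at most $3f(x)$. Their sum is at most $2f(x)$, because $f(x)\le-3\varepsilon$. □

*Proof of Theorem 5.* Let $f_0$ be the function of Lemma 8 that vanishes on $P$. For each $x\in P$, form a new function by raising the expectation of $x$ to $2\varepsilon$. Then $x$ is its only $\varepsilon$-optimal arm. Apply Lemma 3 with the singletons of $P$ and $N=2n^{d-1}$. □

# 7 Conclusion

## 7.1 Contributions of the Paper

I determined the sample complexity of bounded separately concave bandits up to a factor $e^{\mathcal O(d)}$, including its exact order in $\varepsilon$ and $\delta$. It grows faster than any exponential in $d$, whereas joint concavity makes it polynomial.

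In fixed dimension, concavity in every set of $k$ coordinates lowers the Lipschitz exponent $d+2$ by exactly $k$. In high dimension, it removes the exponential cost at every fixed accuracy only when $k=d-o(d)$.

## 7.2 Future Directions

For fixed $\varepsilon$, Theorem 1 gives a polynomial bound when $d-k=\mathcal O(\log d)$. I do not know whether this is the exact range of polynomial sample complexity. The constants in Theorem 3 are also far apart, and I made no attempt to optimize them.

# A Inequalities in Geometry and Probability Theory

**Statement 3** (Vaaler [13], Meyer and Pajor [14]). *For every $p$-dimensional linear subspace $E\subseteq\mathbb R^d$ and every $s>0$,*
$$\mathrm{vol}_p\big(E\cap[-s,s]^d\big)\ge(2s)^p,\qquad\mathrm{vol}_p\{x\in E:\|x\|_1\le s\}\le\frac{(2s)^p}{p!}.$$

**Statement 4** ([15, Proposition A.3], [16, Theorem II.13]). *Let $G$ be an $m\times k$ standard Gaussian matrix with $m\ge k\ge2$, and put $r=m-k+1$. For all $u,t>0$, its extreme singular values satisfy*
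$$\mathbb P\left(s_{\min}(G)\le\frac{ur}{e\sqrt m}\right)\le u^r,\qquad\mathbb P\left(s_{\max}(G)\ge\sqrt m+\sqrt k+t\right)\le e^{-t^2/2}.$$
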